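# Covering points by k-tours: an approximation scheme for fixed k with Gap-ETH-optimal dependence on ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** A k-tour leaves the origin, visits at most k of n given points, and returns. We study the problem of covering all the points by k-tours of minimum total length. For fixed k and fixed dimension d ≥ 2, we give a deterministic (1+ε)-approximation algorithm with running time $O(n)+2^{O(\varepsilon^{-(d-1)/2})}$ on a real RAM with rounding. In the plane this is $O(n)+2^{O(1/\sqrt\varepsilon)}$. Assuming the Gap Exponential Time Hypothesis, we show that the exponent is optimal up to a constant factor, for every fixed k ≥ 3 and d ≥ 2.

## 1 Introduction

Let V be a set of n nodes, each located at a point of $\mathbb R^d$. Several nodes may share a location. A *k-tour* is a closed tour through the origin that serves at most k nodes. The *k-tour cover problem* asks for k-tours that serve all of V and have minimum total length OPT. In operations research it is known as capacitated vehicle routing with one depot and unit demands.

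Haimovich and Rinnooy Kan [HR85] found the first polynomial time approximation scheme (PTAS) for fixed k in the plane. Asano, Katoh, Tamaki and Tokuyama [AKTT96] found another, for any fixed dimension, and showed that the problem is APX-complete in general metrics when k ≥ 3.

Later work has mainly enlarged the range of k. In the plane, a PTAS was obtained for $k=O(\log n/\log\log n)$ [AKTT97], and then for $k\le 2^{\log^{\delta}n}$ with $\delta=\delta(\varepsilon)$ [ACL10]. The latter paper reduces the problem to instances with $O(k^5\varepsilon^{-6}\log^2(1/\varepsilon))$ points. Higher dimensions are treated in [KD16]. Quasi-polynomial schemes for arbitrary k in the plane appear in [DM15, JS23, Sit25].

Once a problem has a PTAS, one asks how the running time must grow as ε decreases. For the Euclidean traveling salesman problem (TSP), Kisfaludi-Bak, Nederlof and Węgrzycki [KNW21] showed that the answer is $2^{\Theta(\varepsilon^{-(d-1)})}$ under the Gap Exponential Time Hypothesis (Gap-ETH). For fixed k ≥ 3, we know of no published k-tour scheme with running time $2^{o(1/\varepsilon)}n^{O(1)}$, even in the plane.

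This paper answers the question for every fixed k ≥ 3 and d ≥ 2. Section 2 gives a scheme with running time $O(n)+2^{O(\varepsilon^{-(d-1)/2})}$, and Section 3 proves a matching lower bound under Gap-ETH. The right exponent is therefore the square root of the exponent for TSP. We make no claim about k growing with n.

## 2 A faster PTAS for the Euclidean k-tour cover problem

We use a real RAM on which square roots, $\lfloor x\rfloor$ and $\lfloor\log_2x\rfloor$ take unit time. Hidden constants depend only on k and d.

**Theorem 2.1** *Fix k ≥ 3 and d ≥ 2. Given n nodes in $\mathbb R^d$ and 0 < ε < 1, a k-tour cover of length at most (1+ε)OPT can be found deterministically in time $O(n)+2^{O(\varepsilon^{-(d-1)/2})}$.*

### 2.1 Outline of the algorithm

Let q be a sufficiently large power of two. We achieve additive error $O(\mathrm{OPT}/q^2)$ in time $O(n)+2^{O(q^{d-1})}$. Taking $q=\Theta(\varepsilon^{-1/2})$ then proves the theorem.

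We follow the plan of [AKTT96]: perturb the locations, describe the optimal covers of the perturbed instance, and find one by dynamic programming. A first perturbation, in the manner of [AKTT96, ACL10], leaves $q^{O(1)}$ nodes. A second one thins out the locations near the walls of a random dissection.

The square root arises in the second step. A node lies within ρ/q of a wall of a cell of side ρ with probability O(1/q), and it is then moved by about ρ/q. Its expected movement is thus only $O(\rho/q^2)$. Yet just $O(q^{d-1})$ tours of an optimal cover serve nodes both inside and outside the cell.

Random dissections are due to Arora [Aro98]. We dilate the dissection instead of shifting it, which keeps the walls of large cells away from the origin. From [KNW21] we borrow the idea that rarer crossings can be described more precisely.

### 2.2 The excess of a group

Write |v| for the distance of node v from the origin. We regard a cover as a partition of V into *groups* of at most k nodes. Let c(S) be the length of the shortest tour serving the group S, and define its *excess* by
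$$e(S)=c(S)-\frac2k\sum_{v\in S}|v|\ \ge 0 .$$
Summing gives the bound $\mathrm{OPT}\ge\frac2k\sum_v|v|$ of [HR85]. Moving nodes by a total distance M changes the length of any cover by at most 2M. We can therefore afford a total movement of $O(\sum_v|v|/q^2)$.

If we add (k−1)|V| dummy nodes at the origin, every cover can be completed at no cost to a partition into groups of exactly k nodes. We call such a partition *full*.

**Lemma 2.1** *If |S| = k and some path through S has length P, then $\operatorname{diam}(S)/(k+1)\le e(S)\le 3P$.*

**Proof:** Let R and r be the largest and smallest values of |v| on S. From $c(S)\ge2R$ we get $e(S)\ge2(R-r)/k$. From $c(S)\ge2r+\operatorname{diam}(S)$ we get
$$e(S)\ge\operatorname{diam}(S)-2(R-r)\ge\operatorname{diam}(S)-k\,e(S).$$
Finally, $c(S)\le P+2R$ gives $e(S)\le P+2(R-r)\le3P$. ∎

**Lemma 2.2** *In an optimal full partition, only O(1) groups with diameter in (a/2, a] have a node in a given ball of radius a.*

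**Proof:** Suppose there are t such groups. Their tk nodes lie in a cube of side 4a. Divide this cube into $\lceil t^{1/d}\rceil^d$ equal subcubes and visit them in snake order. This gives a path through the nodes of length $O(at^{1-1/d})$.

Cutting the path into blocks of k nodes gives groups of total excess $O(at^{1-1/d})$. The original groups have total excess at least $ta/(2k+2)$. Optimality forces t = O(1). ∎

### 2.3 The first perturbation

Scale so that $\max_v|v|=1$. Then OPT ≥ 2. For i ≥ 0, *shell i* is the set of points p with $2^{-i-1}<|p|\le2^{-i}$.

Give a private tour to each node with $|v|\le1/(q^2n)$, at a total cost of at most $2/q^2$. For each remaining node, in shell i say, round every coordinate toward zero to a multiple of $2^{-i}/q^2$. The node moves by $O(|v|/q^2)$ and ends in shell i or i+1.

Call the occupied locations *sites*. The sites in shell i lie on the lattice $2^{-i}q^{-2}\mathbb Z^d$. Hence there are $O(q^{2d})$ of them, and each is at distance at least $2^{-i-1}/q^2$ from the origin and from every other site.

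Consider a site p in shell i and an optimal full partition. A group with a node at p either lies entirely at p or has diameter between $2^{-i-1}/q^2$ and 2. By Lemma 2.2, groups of the second kind contain at most $C(i+\log q)$ nodes at p, for a constant C.

As long as p holds more nodes than this, we serve k of them by one tour and remove them. Some optimal partition contains such a group, so this causes no error.

Finally, give a private tour to each remaining node in the shells $i>(2d+3)\log_2q$. This costs
$$\sum_{i>(2d+3)\log_2 q}O\big(q^{2d}(i+\log q)2^{-i}\big)=O(1/q^2).$$

We call the remaining instance, with its dummy nodes, the *kernel*. It has $q^{O(1)}$ nodes, all in the unit ball. Its sites, including the origin, are at least $q^{-2d-6}$ apart. Deleting nodes never increases the optimum, so it suffices to solve the kernel with additive error $O(\mathrm{OPT}/q^2)$.

With an array indexed by the possible sites, this step takes time $O(n+q^{O(1)}\log n)=O(n)+q^{O(1)}$.

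### 2.4 The second perturbation

For $\lambda\in[1/6,1/3]$, put $\rho_j=3^{-j}/\lambda$. The *walls of level j* are the hyperplanes on which some coordinate belongs to $(\mathbb Z+\frac12)\rho_j$. They divide space into half-open cubes of side $\rho_j$, the *cells of level j*.

Each cell is the union of $3^d$ cells of the next level, its children. The cell of level 0 centered at the origin, the *root*, contains the kernel. Choose $J=O(\log q)$ so that, for every λ, a cell of level J contains at most one site.

For integers i, j with $0\le j\le J$ and $1\le2^i\le q/4$, call a site *(i,j)-close* if it is within distance $2^i\rho_j/q$ of a wall of level j. Define
$$\eta(p)=\max\Big\{\frac{\rho_j}{4^iq}\ :\ p\text{ is }(i,j)\text{-close}\Big\},$$
with η(p) = 0 if the set is empty.

**Lemma 2.3** *Let $N=3^Jq$, and choose λ uniformly from the N values $(1+m/N)/6$, $0\le m<N$. Then $\mathbf E\,\eta(p)=O(|p|/q^2)$ for every site p.*

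**Proof:** Fix i and j, and put $\theta=2^i/q\le1/4$. Let y be the absolute value of a coordinate of p. This coordinate makes p (i,j)-close exactly when $3^jy\lambda$ is within θ of $\mathbb Z+\frac12$.

Put $Y=3^jy/6$. The N possible values of $3^jy\lambda$ form an arithmetic progression in [Y, 2Y) with difference $Y/N\le\theta$. The event is impossible unless Y ≥ 1/8, and in that case $3^{-j}=O(|p|)$.

The progression comes within θ of at most Y+2 points of $\mathbb Z+\frac12$, and it has at most $3\theta N/Y$ terms near each. So the event has probability O(θ). Summing over the coordinates and over i and j,
$$\mathbf E\,\eta(p)\le\sum_{j:\,3^{-j}=O(|p|)}\ \sum_{i\ge0}O\Big(\frac{2^i}q\cdot\frac{3^{-j}}{4^iq}\Big)=O(|p|/q^2).\qquad∎$$

We try all $N=q^{O(1)}$ values of λ and keep the one that minimizes the sum of η over the nodes. This sum is $O(\mathrm{OPT}/q^2)$.

Now scan the sites in order of nonincreasing η. If p is within distance η(p) of a site that has already been retained, move the nodes of p there. Otherwise retain p. Each node moves at most once, so the total movement is affordable. The origin has η = 0, so the dummy nodes stay in place.

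Let Γ be the set of retained sites. Distinct $p,p'\in\Gamma$ satisfy $|p-p'|>\min\{\eta(p),\eta(p')\}$. Consequently,
$$\text{any two }(i,j)\text{-close sites of }\Gamma\text{ are more than }\rho_j/(4^iq)\text{ apart.}\tag{1}$$
We solve this perturbed instance exactly.

### 2.5 A characterization of the interfaces

Let Z be a full partition and Q a cell. A group *crosses* Q if it has a node inside Q and a node outside Q. The *Q-interface* of Z is the multiset of locations of those nodes in Q whose groups cross Q.

**Lemma 2.4** *For each cell Q of level at most J, we can list in time $2^{O(q^{d-1})}$ a family $\mathcal I(Q)$ of multisets, each of size $O(q^{d-1})$, that contains the Q-interface of every optimal full partition of the perturbed instance.*

**Proof:** Let j be the level of Q, and put
$$a_i=2^i\rho_j/q,\qquad t_i=\lceil(q/2^i)^{d-1}\rceil .$$
Choose $L=O(\log q)$ with $a_L\ge2$.

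Every node of a crossing group S is within distance diam(S) of the boundary ∂Q. If $\operatorname{diam}(S)\le a_0$, then S occupies two (0,j)-close sites at most $a_0$ apart, contrary to (1). Hence $a_{i-1}<\operatorname{diam}(S)\le a_i$ for some i with 1 ≤ i ≤ L. Call this i the *class* of S.

The $a_i$-neighborhood of ∂Q can be covered by $O(t_i)$ balls of radius $a_i$. By Lemma 2.2, the crossing groups of class i have at most $C't_i$ nodes in total, for an integer constant C′. All of these nodes lie in that neighborhood.

The number $g_i$ of sites in the neighborhood is at most $t_i2^{O(i)}$. Indeed, if $2^i\le q/4$, then by (1) these sites are more than $a_i/8^i$ apart. If $2^i>q/4$, then $g_i\le|\Gamma|=q^{O(1)}=2^{O(i)}$.

The contribution of class i to the interface is therefore one of at most
$$\binom{g_i+C't_i}{C't_i}\le\Big(\frac{3(g_i+C't_i)}{C't_i}\Big)^{C't_i}=2^{O(i\,t_i)}$$
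multisets. Let $\mathcal I(Q)$ consist of all sums of one such multiset per class. Since d ≥ 2,
$$\sum_{i=1}^Li\,t_i\le L^2+q^{d-1}\sum_{i\ge1}i\,2^{-i(d-1)}=O(q^{d-1}).$$
This bounds both the logarithm of $|\mathcal I(Q)|$ and the size of each member. ∎

### 2.6 Dynamic programming

We process the $q^{O(1)}$ nonempty cells from level J upward. For each $I\in\mathcal I(Q)$ we compute a value F(Q,I). When finite, it is the length of a partition into k-node groups of the nodes of Q that remain after I is deleted.

1. A cell of level J contains one site p. If deleting I leaves tk nodes for an integer t ≥ 0, set $F(Q,I)=2t|p|$. Otherwise set $F(Q,I)=\infty$.

2. Let Q have nonempty children $Q_1,\dots,Q_r$, where $r\le3^d$. Try all choices of $I_h\in\mathcal I(Q_h)$ with $I\subseteq I_1+\dots+I_r$. To $\sum_hF(Q_h,I_h)$ add the least length of a partition of $I_1+\dots+I_r-I$ into k-node groups (∞ if there is none). Let F(Q,I) be the smallest result.

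The multiset partitioned in step 2 has $O(q^{d-1})$ elements, so a dynamic program over its subsets takes time $2^{O(q^{d-1})}$. The same bound then holds for the whole computation.

Let Z be an optimal full partition. If I and the $I_h$ are the interfaces of Z, then $I_1+\dots+I_r-I$ consists exactly of the groups of Z that lie in Q but in no single child. By induction and Lemma 2.4, F(Q,I) is at most the total length of the groups of Z inside Q. Thus F(root, ∅) is the optimum of the perturbed instance.

Restoring the original locations and adding the tours of Section 2.3 completes the proof of Theorem 2.1. ∎

## 3 A matching lower bound under Gap-ETH

Gap-ETH [Din16, MR17] asserts that there are constants γ, δ > 0 with the following property. No algorithm running in time $2^{\delta m}$ distinguishes satisfiable 3-CNF formulas with m clauses from those in which every assignment violates at least γm clauses. By the linear-size reduction of [PY91], we may assume that each variable occurs O(1) times.

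**Theorem 3.1** *Fix k ≥ 3 and d ≥ 2, and assume Gap-ETH. There is a constant c > 0 such that the k-tour cover problem in $\mathbb R^d$ has no approximation scheme with running time $2^{c\,\varepsilon^{-(d-1)/2}}n^{O(1)}$.*

We first turn a formula into a system of congruences on a grid, and then represent the congruences by nodes far from the origin. Grids of this side length are also the starting point in [BBKMZ20, KNW21].

### 3.1 Congruences on a grid

Let G be a directed graph with edge weights $j_f\in\{1,k-2\}$ and vertex weights $b_u\in\{0,1,k-2\}$. A vector $x\in\{0,1\}^{E(G)}$ is *balanced at u* if
$$b_u+\sum_{f\text{ leaving }u}j_fx_f-\sum_{f\text{ entering }u}j_fx_f\equiv0\pmod k .$$

**Lemma 3.1** *From a formula as above we can construct in polynomial time such a graph G, with degrees between 1 and 3, as a subgraph of the grid $\{0,\dots,\ell\}^d$ with $\ell=\Theta(m^{1/(d-1)})$. It has the following properties.*

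*(a) If the formula is satisfiable, some x is balanced everywhere.*

*(b) If some x is unbalanced at only W vertices, some assignment violates only O(W) clauses.*

*(c) At each vertex, the balanced 0–1 patterns on the incident edges are affinely independent.*

**Proof:** *Routing.* Place the vertices of the variable–clause incidence graph at distinct points of $\{1,\dots,s\}^{d-1}\times\{0\}$, where $s=\Theta(m^{1/(d-1)})$. We route the edges one at a time through intermediate points, as in Valiant's routing method.

For each edge choose $y\in\{1,\dots,s\}^{d-1}$ and a height $h\in\{1,\dots,H\}$. From each end (p,0), go up to (p,h), and then change coordinates 1, …, d−1 in order to those of y.

The r-th change uses the line in direction r determined by $y_1,\dots,y_{r-1},p_{r+1},\dots,p_{d-1},h$. Only $O(s^r)$ earlier half-edges start at points agreeing with p in coordinates r+1, …, d−1. Each of them uses this line for a fraction $s^{1-r}/H$ of the choices of (y,h). So, for a suitable H = O(s), some choice avoids all horizontal lines used earlier.

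Call the unit cubes centered at lattice points *tiles*. Each tile now meets O(1) edges. After a small perturbation there are no crossings if d ≥ 3, and O(1) crossings per tile if d = 2.

For d = 2, replace each crossing by Lichtenstein's crossover [Lic82]. This is a planar 3-CNF formula of constant size that copies two variables across each other. It can be satisfied exactly when both copies are correct.

*Exactly-one clauses.* Pad short clauses by repeating a literal. Replace each clause $\xi\vee\xi'\vee\xi''$ by the standard gadget
$$R(\neg\xi,a_1,a_2),\quad R(a_2,\xi',a_3),\quad R(a_3,a_4,\neg\xi''),$$
where the $a_i$ are new variables and R says that exactly one argument is true. The gadget is satisfiable exactly when the clause holds. It is a tree, so it creates no crossings.

*Triples.* We now use the gadgets of Dyer and Frieze [DF86]. There are *light* and *heavy* elements, and every triple has two light elements and one heavy element. The aim is to choose triples that cover each element once.

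An R-clause has elements $y_0,\dots,y_8$ (indices mod 9) and $o_0,o_1,o_2$. Of these, $y_4,y_6,y_8,o_0$ are heavy. Its triples are $\{y_i,y_{i+1},o_{\lfloor i/3\rfloor}\}$ for 0 ≤ i ≤ 8. Its three *terminals*, one per literal, are $\{y_{3r-1},y_{3r},y_{3r+1}\}$ for r = 0, 1, 2. Each terminal has one heavy element.

Suppose that each terminal is covered from outside either entirely or not at all. Covering each $o_r$ once takes three triples, which cover six of the $y_i$. So an exact cover needs exactly one terminal covered from outside. This also suffices: for r = 0 use the triples i = 2, 4, 6, and rotate for the other cases.

A variable has a cyclic sequence of triples $T_i=\{g_i,h_i,p_i\}$ and $T'_i=\{h_i,g_{i+1},p'_i\}$, with one index i per occurrence, in the order of the drawing. The $g_i$ are light. If all $g_i$ and $h_i$ are covered once, then the triples chosen from this ring are either exactly the $T_i$ (true) or exactly the $T'_i$ (false).

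For a positive occurrence, identify $p_i$ with the end of the terminal that lies on its side in the drawing. Add a triple consisting of $p'_i$ and the other two terminal elements. For a negative occurrence, exchange the roles of $p_i$ and $p'_i$. Give $p_i$ and $p'_i$ the type of the identified element, and give $h_i$ the other type. In an exact cover, the terminal is then covered from outside entirely if the literal is true, and not at all otherwise.

Each element lies in at most three triples, and there are exactly twice as many light elements as heavy ones. A satisfying assignment gives an exact cover.

Conversely, suppose that a set of triples covers all but W elements once. Call an original clause *spoiled* if one of these W elements belongs to the gadgets for that clause, for one of its variables, or for a crossing on one of its edges. Only O(W) clauses are spoiled. The assignment read from the variable gadgets satisfies all the others.

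*The graph G.* The element–triple incidence graph has maximum degree 3, is drawn without crossings, and has a piece of bounded size in each tile. Each piece can be redrawn in a grid of constant size with prescribed exits on the faces of its tile. This gives a subdivision G of the incidence graph in a grid of side $\ell=\Theta(s)$.

Direct each subdivided edge from its triple to its element. Give it weight 1 if the element is light and k−2 if it is heavy. Let $b_u$ be this same weight at an element, and 0 elsewhere.

At a triple or a subdivision vertex, balance means that all incident values are equal. At an element, it means that exactly one incident value is 1. The only exception is that the pattern 111 is also balanced at a heavy element when k = 4. This proves (a) and (c).

For (b), choose the triples whose three outgoing values are 1. With O(W) exceptions, light elements are covered exactly once and heavy elements at least once. Counting light elements shows that the number of chosen triples exceeds the number of heavy elements by at most O(W). Hence only O(W) heavy elements are covered more than once, and the argument about spoiled clauses applies. ∎

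### 3.2 Placing the nodes

We use two large integer constants, first w and then Λ. In this subsection and in Lemma 3.2, hidden constants do not depend on them.

Map each vertex u of G to the point $\Lambda u+(0,\dots,0,\Lambda^4\ell)$, and put $b_u$ nodes there. The last coordinate direction is called *vertical*, and the others *horizontal*.

Along each edge f from u to v, place a *row* of sites $z_1,\dots,z_{2t}$, starting within O(1) of u and ending within O(1) of v. Odd sites hold $j_f$ nodes and even sites hold $k-j_f$ nodes. In a horizontal row, each gap between consecutive sites has length k−1. In a vertical row, a gap whose lower site holds μ nodes has length $k(k-1)/(2\mu)$, which is at least k/2.

The k nodes of two consecutive sites form a *pair*. A group *spans* a gap if it has nodes of the row on both sides of it. Define the *surplus* of a group by
$$\sigma(S)=e(S)-\frac{k-1}k|S| .$$
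The length of a cover is its total surplus plus a quantity independent of the cover. Always $\sigma(S)\ge-k$.

Let S be a group of k nodes within one row. *Charge* it for each gap that it spans. A horizontal gap costs its length. A vertical gap costs its length times 2/k times the number of nodes of S below it. Then
$$e(S)=\text{total charge of }S+O(\Lambda^{-2}).\tag{2}$$
Indeed, the charge is the excess obtained when each distance |v| to the origin is replaced by the last coordinate of v. The gradient of the difference of these two functions is $O(\Lambda^{-3})$ on the bounding box of the nodes. So the difference varies by $O(\Lambda^{-2})$ on S, and its constant part cancels in e(S).

Every pair has charge k−1, and hence surplus $O(\Lambda^{-2})$. Any other k-node group in a row spans at least two gaps and has charge at least k. In the vertical case this holds because the top gap contributes at least k−1 and any other gap at least 1. Together with Lemma 2.1, this gives
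$$\sigma(S)=\Omega(\operatorname{diam}S)\quad\text{for a }k\text{-node group in a row that is not a pair.}\tag{3}$$

*Cores and stars.* The *core* of row f consists of sites $z_a,\dots,z_{a+2w}$ at its middle, with a odd. Its w *core pairs* are
$$z_az_{a+1},\ z_{a+2}z_{a+3},\ \dots\quad\text{if }x_f=0,\qquad z_{a+1}z_{a+2},\ z_{a+3}z_{a+4},\ \dots\quad\text{if }x_f=1.$$
The *star* of u under x consists of the nodes at u and the nodes of each incident row that lie between u and the core pairs. Its size is divisible by k exactly when x is balanced at u. In that case, let $A_u(x)$ be the least surplus of a partition of the star into k-node groups.

We claim that $|A_u(x)|=O(1)$. For the upper bound, form pairs starting from the cores. This leaves O(1) nodes within O(1) of u, which we group arbitrarily. For the lower bound, a k-node group of negative surplus has diameter less than k². So it is either a pair or one of O(1) groups near u.

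By Lemma 3.1(c), $A_u$ extends to an affine function
$$A_u(x)=\alpha_u+\sum_{f\ni u}\alpha_{u,f}x_f$$
with coefficients O(1).

*Equalizing the two states of a row.* The coefficients $\alpha_{u,f}$ could add up to much more than m, so we cancel them. Shift the w even sites of the core of f toward v by a common amount $\tau_f\in[-\frac12,\frac12]$. The stars are unchanged and all gaps remain at least 1. Equation (2) still holds, and (3) holds away from the cores.

Let $\beta_f(x_f)$ be the total surplus of the core pairs. The shift lengthens the gaps spanned in state 0 by $\tau_f$, and shortens those spanned in state 1 by the same amount. A pair is charged at least 2/k per unit length. Hence $\beta_f(0)-\beta_f(1)$ is at least 2w/k − 1 when $\tau_f=\frac12$, and at most −2w/k + 1 when $\tau_f=-\frac12$. For large w, some $\tau_f$ therefore satisfies
$$\beta_f(0)-\beta_f(1)=\alpha_{u,f}+\alpha_{v,f}.$$

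Each of these quantities involves a bounded number of nodes. Bisection thus finds in polynomial time rational shifts, and a rational number B, such that
$$\Big|\sum_uA_u(x)+\sum_f\beta_f(x_f)-B\Big|\le1\qquad\text{for every }x\in\{0,1\}^{E(G)}.\tag{4}$$

### 3.3 The gap in the optimum

**Lemma 3.2** *If some x is balanced everywhere, some cover has surplus at most B+1. If every x is unbalanced at W or more vertices, every cover has surplus at least B−1+W/2.*

**Proof:** For the first statement, use the core pairs and optimal partitions of the stars, and apply (4).

For the second, take any cover. Call a group *long* if it has fewer than k nodes or diameter greater than Λ/10. A long group has surplus Ω(Λ). In the first case this follows from $e(S)\ge\frac2k\max_{v\in S}|v|$, and in the second from Lemma 2.1.

Each row has two *buffers*, its parts at distance between Λ/5 and Λ/4 from an end of the edge. Call an edge *bad* if a long group has a node in its row or at one of its ends, or if every gap in one of its buffers is spanned. Call a vertex *bad* if it meets a bad edge. All other edges and vertices are *good*. Let ν be the number of bad edges.

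*Good edges.* Choose an unspanned gap in each buffer of a good edge f. The nodes between these two gaps form a union of k-node groups, so they occupy an even number of sites. We replace these groups by consecutive pairs.

This does not increase the surplus. Number the gaps inside the stretch 1, 2, …. The pairs span only the odd gaps. If μ nodes lie at the site next to an odd gap, then the number of nodes of the stretch on that side is congruent to μ mod k. So the old groups must span every odd gap, and together they are charged at least as much for it as the pair is. If the old groups are not the pairs, they also span an even gap. This costs at least 2/k, which exceeds the total error O(1/Λ) from (2).

The new pairs determine a value $x_f$. For bad edges set $x_f=0$.

*Good vertices.* The star of a good vertex u is now a union of k-node groups. Hence x is balanced at u, and these groups have surplus at least $A_u(x)$. In particular, 2ν ≥ W.

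*The remaining groups.* Consider the groups that are neither core pairs of good edges nor contained in stars of good vertices. They involve O(ν) rows and vertices. Those of negative surplus are unshifted pairs, or lie within O(1) of a vertex or a core. Together these contribute at least −O(wν).

The groups of positive surplus contribute Ω(Λν). First, each long group has surplus Ω(Λ) and makes only O(1) edges bad. Second, any other bad edge has a buffer whose Ω(Λ) gaps are all spanned, by k-node groups that lie in the row and avoid its core. Two adjacent gaps cannot both be spanned by pairs. So (3) gives surplus Ω(Λ) in that row.

The terms of (4) that belong to bad vertices and bad edges have absolute values summing to O(wν). The surplus of the cover is therefore at least
$$B-1+\big(\Omega(\Lambda)-O(w)\big)\nu\ \ge\ B-1+\nu,$$
provided Λ is large enough. ∎

**Proof of Theorem 3.1:** By Lemmas 3.1 and 3.2, the least surplus is at most B+1 if the formula is satisfiable. It is at least B−1+Ω(m) if every assignment violates γm clauses.

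The instance has $n=O(\ell^d)$ nodes, each at distance O(ℓ) from the origin. Thus $\mathrm{OPT}=O(\ell^{d+1})$, while $m=\Theta(\ell^{d-1})$. For a suitable $\varepsilon=\Theta(\ell^{-2})$, the length of a (1+ε)-approximate cover distinguishes the two cases.

For this ε we have $\varepsilon^{-(d-1)/2}=O(m)$. A scheme with the stated running time would therefore decide the gap problem in time $2^{O(cm)}m^{O(1)}$. For small c, this contradicts Gap-ETH. ∎

## 4 Open problems

Under Gap-ETH, the optimal exponent is of order $\varepsilon^{-(d-1)/2}$ for fixed k ≥ 3, and of order $\varepsilon^{-(d-1)}$ for k = n [KNW21]. We have not determined the joint dependence on k and ε between these cases.

Another question is whether Theorem 2.1 extends to unsplittable integer demands with fixed capacity. Our proof does not cover that case, because Lemma 2.2 relies on any k nodes forming a feasible group.
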